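# How often does the total variation flow on a graph change its velocity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation flow on a finite graph is piecewise affine in time. On a path with $n$ vertices it has at most $n-1$ breakpoints, whereas for general graphs only exponential bounds seem to be available. We prove that on a graph with $n$ vertices and $m$ edges there are at most $2nm$ breakpoints, and that this is optimal up to a factor $n^{o(1)}$ at every edge density. The worst case is therefore $m^{2-o(1)}$ in terms of edges and $n^{3-o(1)}$ in terms of vertices. As a consequence, the flow can be computed exactly in polynomial time. If the edges carry arbitrary weights, the worst case becomes $2^{\Theta(n)}$. The upper bounds rest on a convexity property of the level sets. The lower bounds are attained by the jump across a single edge, which keeps appearing and disappearing.

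## 1 Introduction

For one-dimensional discrete signals the total variation (TV) flow is easy to follow. The samples move with constant velocities until two neighbours meet, and neighbours which have met never separate [13, Prop. 4.1]. A signal of length $n$ therefore changes its velocity at most $n-1$ times.

Kirisits, Setterqvist and Scherzer [8] studied the same flow,

$$u'(t)\in-\partial J(u(t)),\qquad u(0)=f,\qquad J(u)=\sum_{(v,v')\in E}|u(v')-u(v)|, \tag{1.1}$$

on a graph $G=(V,E)$ with $n$ vertices and $m$ edges. They showed that $u$ is affine between finitely many *breakpoints* $0<t_1<\dots<t_M$. They also found an example in which a jump disappears and comes back, and in which the flow differs from the minimizer of the Rudin-Osher-Fatemi (ROF) model. Thus the one-dimensional count fails on graphs. Their proof that $M$ is finite enumerates the subdifferentials of $J$ and gives $M<3^m$.

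We ask how large $M$ can really be. This number governs the cost of integrating (1.1) exactly. It is also the number of atoms in the spectral TV decomposition of $f$, see [4, 6].

Finiteness of $M$ is known for polyhedral one-homogeneous functionals [4], and for the anisotropic flow in the plane with data that are piecewise constant on rectangles [10]. Conditions under which such a flow agrees with the variational model are given in [3, 4]. We know of no subexponential bound for (1.1), even on Cartesian grids. Exponential lower bounds have been obtained by recursive constructions for the lasso path [12] and for minimum cuts with two parameters [1]. These concern parametric optimization problems with coefficients of widely varying size. In (1.1) the solution depends on its history, and every coefficient equals one.

Our first result, Theorem 3.1, states that $\sum_v (u(t)(v)-\lambda)_+$ is jointly convex in $(t,\lambda)$ and that its affine pieces have integer gradients. For the ROF minimizer this follows from the classical description of its level sets as minimum cuts [5, 7]. The flow has no such description, but the convexity survives. Breakpoints can then be counted as one counts the vertices of a tropical curve, by the area of its Newton polygon [11].

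Most of the work goes into showing that this count is nearly attained. We realize systems of colliding particles, related to the sticky particles of [2], as TV flows. With these we build a frequency multiplier that loses only a constant factor per stage. Iterating it requires very finely tuned forces, which an unweighted graph cannot supply. A shear of space-time moves this fine tuning from the forces to the masses, and masses can be adjusted by adding vertices.

Altogether we obtain the following picture.

- Every graph and datum satisfy $M\le 2nm$ (Theorem 3.2), and the whole flow can be computed exactly in polynomial time (Proposition 3.3).
- For every $\varepsilon>0$, all large $n$ and $n\le m\le n^2$, there are examples with $M\ge n^{1-\varepsilon}m$ (Theorem 5.2).
- With arbitrary edge weights $M\le 2^{n+1}$, and exponential growth does occur (Theorems 3.2 and 5.1).

Section 2 fixes the setting and Section 3 contains the upper bounds. Particle systems are introduced in Section 4 and used for the lower bounds in Section 5. The calculations behind the frequency multiplier are placed in the appendix.

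## 2 The TV flow on the graph

As in [8], a graph is oriented and connected, has no loops, and has at most one edge between two vertices. A *weighted graph* carries in addition a function $w:E\to(0,\infty)$, and then

$$J(u)=\sum_{(v,v')\in E}w(v,v')\,|u(v')-u(v)|.$$

Unless weights are mentioned, $w\equiv1$. For $S\subset V$ let $\operatorname{cut}(S)$ be the total weight of the edges with exactly one endpoint in $S$. For $H\in\mathbb R^E$ put

$$(\operatorname{div}H)(v)=\sum_{(v',v)\in E}H(v',v)-\sum_{(v,v')\in E}H(v,v').$$

The following facts are taken from [8, Lemma 2.1, Thm. 4.1, Prop. 4.2]. The proofs given there apply to weighted graphs without change. For item 3 see also [4, Thm. 4.6].

**Proposition 2.1.**

1. *The set $\partial J(u)$ consists of all $\operatorname{div}H$ such that $|H|\le w$ and $H(v,v')=w(v,v')\operatorname{sgn}(u(v')-u(v))$ whenever $u(v)\ne u(v')$.*
2. *Problem (1.1) has a unique Lipschitz solution on every interval $[0,T]$. It satisfies $\|u(t)\|_2\le\|f\|_2$. Its right derivative is $-\partial^\circ J(u(t))$, where $\partial^\circ J(u)$ is the element of least $\ell^2$-norm in $\partial J(u)$.*
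3. *The solution is piecewise affine with finitely many breakpoints.*

**Remark 2.1.** In the equation $u'=-\operatorname{div}H$ we say that the edge $(v,v')$ exerts the *force* $H(v,v')$ on $v$ and the opposite force on $v'$. An edge between different values pulls each endpoint towards the other with force $w$. An edge between equal values may exert any pair of opposite forces of modulus at most $w$. To identify a given Lipschitz curve as a TV flow it suffices, by uniqueness, to choose such forces so that they add up to the velocity at every vertex.

## 3 Upper bounds

### 3.1 A convexity property of the level sets

Let $u$ be the flow on a weighted graph and define

$$\Theta(t,\lambda)=\sum_{v\in V}\big(u(t)(v)-\lambda\big)_+,\qquad t>0,\ \lambda\in\mathbb R .$$

Denote by $\Gamma$ the union of the trajectories $\{(t,u(t)(v)):t>0\}$, $v\in V$. It consists of finitely many segments and rays, none of them parallel to the $\lambda$-axis. Note that $\partial\Theta/\partial\lambda$ jumps at every point of $\Gamma$.

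**Theorem 3.1.** *There are a family $\mathcal S$ of subsets of $V$ and numbers $c_S$ such that*

$$\Theta(t,\lambda)=\max_{S\in\mathcal S}\big(c_S-t\operatorname{cut}(S)-\lambda|S|\big). \tag{3.1}$$

*Proof.* On each component of the complement of $\Gamma$ the set $S=\{v:u(t)(v)>\lambda\}$ is constant, and $\Theta=\sum_{v\in S}u(t)(v)-\lambda|S|$. The forces of the edges inside $S$ cancel, while every edge between $S$ and its complement pulls $S$ down with its full weight. Hence $\Theta$ is affine on the component, with gradient $-(\operatorname{cut}(S),|S|)$.

Near all but finitely many of its points, $\Gamma$ is a single segment. There $\Theta$ consists of two affine functions which agree on the segment, so it is either their maximum or their minimum. Since $\Theta$ is convex in $\lambda$ and the segment is not parallel to the $\lambda$-axis, it is their maximum. Thus $\Theta$ is convex on every line that avoids the exceptional points, and by continuity on every line. A convex piecewise affine function is the maximum of its pieces, which gives (3.1). ∎

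**Remark 3.1.**

1. For the ROF minimizer with parameter $t$, formula (3.1) holds with $\mathcal S=2^V$ and $c_S=\sum_{v\in S}f(v)$, compare [5, 7]. The flow obeys a formula of the same shape with other coefficients.
2. The region in which a given term of (3.1) is maximal is convex, and its interior misses $\Gamma$. Therefore the times $t>0$ at which a given set is an upper level set of $u(t)$ form an interval. Jumps can return, but level sets cannot.

### 3.2 Counting and computing the breakpoints

We call a point of $\Gamma$ a *corner* if two nonparallel pieces of $\Gamma$ meet there. Every breakpoint is the time coordinate of a corner.

**Theorem 3.2.** *On a weighted graph the number of corners, and hence $M$, is at most $2^{n+1}$. If the weights are integers with sum $W$, it is at most $2nW$. In particular, on an unweighted graph*

$$M\le 2nm .$$

*Proof.* By (3.1), the subdifferential $\partial\Theta(P)$ at a corner $P$ is the convex hull of some of the points $-(\operatorname{cut}(S),|S|)$. It is two-dimensional. Otherwise the points near $P$ at which $\Theta$ is not differentiable would lie on one line, whereas they include two nonparallel pieces of $\Gamma$.

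The polygons belonging to different corners have disjoint interiors. Indeed, if $g$ is interior to $\partial\Theta(P)$, then $P$ is the unique minimizer of $\Theta-\langle g,\cdot\rangle$.

Each polygon has angle sum at least $\pi$. Their vertices are among $2^n$ points, and the angles at each point add up to at most $2\pi$. So there are at most $2^{n+1}$ polygons. For integer weights they are lattice polygons, each of area at least $1/2$, inside the rectangle $[-W,0]\times[-n,0]$. So there are at most $2nW$ of them. ∎

**Proposition 3.3.** *For an unweighted graph and rational $f$, all breakpoints $t_k$ and all values $u(t_k)$ can be computed exactly in polynomial time.*

*Proof.* Given $s$ and $u(s)$, compute $p=\partial^\circ J(u(s))$. This is a convex quadratic program whose data depend only on the graph and on the signs of the jumps of $u(s)$. By [9] it can be solved in time polynomial in $n$. In particular, the bit length of $p$ is polynomial in $n$.

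If $p=0$, the flow is stationary. Otherwise let $s'$ be the first time $t>s$ at which $u(s)-(t-s)p$ loses one of the jumps of $u(s)$. On $(s,s')$ the signs of all jumps of this affine function are constant, and so is the subdifferential of $J$ along it. This subdifferential contains $p$, because the affine function agrees with the flow shortly after $s$. Hence it agrees with the flow up to time $s'$, which is finite since the flow is bounded.

At time $s'$ two nonparallel trajectories meet. By Theorem 3.2 the procedure therefore stops after at most $2nm$ steps. Each step multiplies a common denominator of $s$ and $u(s)$ by an integer whose bit length is polynomial in $n$. Moreover, $\|u(s)\|_2\le\|f\|_2$ and $s'-s\le2\|f\|_2/\|p\|_2$. Thus all numbers have polynomial bit length. ∎

## 4 Particle systems

From now on piecewise affine and piecewise constant functions have finitely many pieces. Relations involving velocities or forces are required at all but finitely many times.

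**Definition 4.1.** A *particle system* consists of a finite oriented graph $(I,A)$, not necessarily connected, with masses $\mu_i>0$ and piecewise constant forces $b_i:[0,T]\to\mathbb R$ for $i\in I$. The elements of $A$ are called *constraints*. A *motion* consists of continuous piecewise affine trajectories $x_i$ and piecewise constant *contact forces* $z_{ij}\ge0$ such that

$$x_i\le x_j,\quad z_{ij}\,(x_j-x_i)=0\quad\text{for }(i,j)\in A,\qquad\quad \mu_ix_i'=b_i+(\operatorname{div}z)(i)\quad\text{for }i\in I. \tag{4.1}$$

Thus $z_{ij}$ pushes $j$ up and $i$ down, and it acts only while the two particles touch. The following operations turn motions into motions.

- *Scaling.* Multiply the masses by $a>0$, all forces and contact forces by $c>0$, and the trajectories by $c/a$. One may also replace $x(t),b(t),z(t)$ by $x(\tau t)/\tau,\ b(\tau t),\ z(\tau t)$.
- *Drift.* Replace $x_i$ by $x_i+\gamma t$ and $b_i$ by $b_i+\gamma\mu_i$.
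- *Reflection.* Replace $x_i,b_i$ by $-x_i,-b_i$ and reverse all constraints.

### 4.1 Connections to the TV flow

A motion is *realized* on a graph if there is a TV flow in which every $x_i$ is the trajectory of a vertex on $[0,T]$, the vertices of $i$ and $j$ being adjacent for $(i,j)\in A$. We write $\operatorname{Var}b_i$ for the sum of the moduli of the jumps of $b_i$.

**Lemma 4.1.** *Let $(I,A)$ be connected and let $r\ge1$ be an integer. Consider a motion with integer masses $\mu_i\ge r$, speeds $|x_i'|\le r$ and contact forces $z_{ij}\le2r^2$.*

1. *If the $b_i$ are integer valued and their jumps are multiples of $2r$, then the motion is realized on an unweighted graph with at most $8L$ vertices and $3rL$ edges, where*
$$L=r|A|+\sum_{i\in I}\Big(\mu_i+\frac{\|b_i\|_\infty+\operatorname{Var}b_i}{r}\Big).$$
2. *If $r=1$ and the $b_i$ have $k$ jumps in total, then the motion is realized on a weighted graph with at most $|A|+\sum_i\mu_i+2k$ edges.*

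*Proof.* We use Remark 2.1. A *distant* vertex is one which starts so far above or below its neighbours that it does not reach them by time $T$. It moves with constant velocity, and its edges exert constant forces.

To prove item 1, represent particle $i$ by a complete graph $K_i$ on $r$ vertices, all with trajectory $x_i$. Then add the following.

(a) For $(i,j)\in A$ add all $r^2$ edges from $K_i$ to $K_j$, with $H=1-z_{ij}/r^2$. This is admissible by (4.1). The total force of these edges on $K_i$ is $(\operatorname{div}z)(i)$ plus an integer constant of modulus at most $r^2\deg(i)$.

(b) Add $\mu_i-r$ vertices with trajectory $x_i$, each joined to all of $K_i$. Let each of these edges exert the force $x_i'/r\in[-1,1]$ on the new vertex. The new vertices then have the right velocity, and the total force on $K_i$ is $-(\mu_i-r)x_i'$.

(c) Split the jumps of $b_i$ into jumps of size $2r\sigma$ with $\sigma=\pm1$. For such a jump at time $s$ add a vertex joined to all of $K_i$ and to $3r$ distant vertices, lying above it if $\sigma=1$ and below it if $\sigma=-1$. At most $6r$ distant vertices are needed to serve all jumps. Let the new vertex have the value $x_i(s)$ at time $s$, with velocity $4r\sigma$ before and $2r\sigma$ afterwards. Since $|x_i'|\le r$, it crosses $K_i$ at time $s$ and at no other time, so these are the correct velocities. It exerts the force $r\sigma\operatorname{sgn}(t-s)$ on $K_i$. The sum of these forces differs from $b_i$ by an integer constant of modulus at most $\|b_i\|_\infty+\frac12\operatorname{Var}b_i$.

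(d) Let $\beta_i$ be the integer force needed to cancel the constants from (a) and (c). Supply it by $|\beta_i|$ edges from $K_i$ to $\lceil|\beta_i|/r\rceil$ new distant vertices, all but one of which are joined to the whole of $K_i$.

The total force on $K_i$ is now $b_i+(\operatorname{div}z)(i)-(\mu_i-r)x_i'=rx_i'$. The forces $F(v)$ on its individual vertices differ by at most one. Let the edge between $v,v'\in K_i$ exert the force $(F(v')-F(v))/r$ on $v$. Then every vertex of $K_i$ receives the mean force $x_i'$, as required.

The graph has at most $\sum_i\big(\mu_i+\operatorname{Var}b_i/(2r)+|\beta_i|/r+1\big)+6r\le8L$ vertices. It has at most $r^2|A|+\sum_i\big(r\mu_i+2\operatorname{Var}b_i+|\beta_i|\big)\le3rL$ edges.

For item 2 keep (a) and (b). In (c), a jump of size $2\omega\sigma$, $\omega>0$, is produced by one vertex, joined to $K_i$ with weight $\omega$ and to one distant vertex with weight $\omega+2$. Its velocities are $(2\omega+2)\sigma$ and $2\sigma$. In (d) use one edge of weight $|\beta_i|$ if $\beta_i\ne0$. ∎

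### 4.2 Frequency multiplication

Define $\zeta:[0,4]\to[-1,1]$ by $\zeta(t)=t$ on $[0,1]$, $\zeta(t)=2-t$ on $[1,3]$ and $\zeta(t)=t-4$ on $[3,4]$.

**Definition 4.2.** A *machine* is a particle system with a motion on $[0,4]$, called its *cycle*, and with distinguished particles, called *pistons*, such that the following holds.

- (M1) All particles are at $0$ at times $0$ and $4$. All forces except those of the pistons are constant.
- (M2) If the forces of the pistons are replaced by zero, then $x\equiv0$ is a motion for suitable contact forces.
- (M3) In both of these motions all speeds and contact forces are at most $2$.
- (M4) Each piston satisfies $|x_i|\le1$ and $|b_i|\le4$. For each piston, $[0,4]$ splits into three intervals with rational endpoints on which $x_i'$ and $b_i$ are nonzero rational constants.
- (M5) The pistons form one or two pairs. The members of a pair have opposite trajectories and opposite forces.

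A machine is *standard* if (M3) holds with the bound $1$ and there are two pistons, of mass $1$, with trajectories $\pm\zeta$ and forces $\pm(\zeta'+\mathbf 1_{[0,1]})$.

The simplest standard machine $\mathcal M_0$ has pistons $Q^\pm$ and two further particles $B^\pm$ with mass $1/2$, forces $\mp1/2$ and trajectories $\pm\zeta_+$. The constraints $(Q^+,B^+)$ and $(B^-,Q^-)$ carry the contact force $\mathbf 1_{[0,1]}$. The constraint $(B^-,B^+)$ carries $\frac12\mathbf 1_{[2,4]}$. In each cycle $B^+$ and $B^-$ separate once and meet again.

Fix an integer $q\ge2$ and put

$$\theta=500\,q .$$

**Lemma 4.2.** *For every machine $\mathcal M$ there is a standard machine $\mathcal M'$ with the following properties.*

1. *It arises from $\mathcal M$ by adding at most $16q+4$ particles and $32q+3$ constraints. It is connected if every component of $\mathcal M$ contains a piston.*
2. *The new particles have rational masses in $(0,1]$. Apart from the two new pistons, they have rational forces with $|b_i|\le\mu_i$. These numbers depend only on $q$ and on the trajectories and forces of the pistons of $\mathcal M$.*
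3. *The old particles keep their masses. Their constant forces are divided by $\theta$, and the old pistons get the force $0$.*
4. *During one cycle of $\mathcal M'$ the old particles run through $q$ rescaled cycles of $\mathcal M$ and otherwise rest at $0$.*

The proof is given in the appendix. What matters is that the ratio $\theta/q$ does not depend on $q$.

We define $\mathcal M_{d+1}=\mathcal M_d'$. Then $\mathcal M_d$ is a connected standard machine with $|b_i|\le\mu_i$ for all particles other than its pistons. In one of its cycles the innermost machine $\mathcal M_0$ runs $q^d$ times.

### 4.3 Exchanging forces for masses

The forces of $\mathcal M_d$ have denominators of order $\theta^d$. A direct application of Lemma 4.1 would therefore spend at least $\theta^d$ edges on each cycle, which is more than the number $q^d$ of oscillations gained. The remedy is to apply the shear $(t,x)\mapsto(t-x/2,\,x)$ to all trajectories.

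**Lemma 4.3.** *Let $x_i$ be the trajectories of $\mathcal M_d$ and put $\phi_i(t)=t-x_i(t)/2$. Define a system $\mathcal T_d$ with the same particles and constraints as follows.*

- *A particle other than a piston keeps its force $b_i$ and gets the mass $\mu_i^*=\mu_i-b_i/2$.*
- *A piston keeps its mass and gets the force $(b_i/\phi_i')\circ\phi_i^{-1}$.*

*Then $x_i^*=x_i\circ\phi_i^{-1}$ is a motion of $\mathcal T_d$, and (M1)–(M4) hold. Two particles $i,j$ touch at time $\phi_i(t)$ in $\mathcal T_d$ if and only if they touch at time $t$ in $\mathcal M_d$.*

*Proof.* We have $\phi_i'\in[\frac12,\frac32]$, so $\phi_i$ is an increasing bijection of $[0,4]$. Also $\mu_i^*\in[\frac12\mu_i,\frac32\mu_i]$. Observe that

$$x_i^*(s)=2\big(\phi_i^{-1}(s)-s\big).$$

This proves the last assertion. It also shows that the constraints are preserved, since $x_i\le x_j$ implies $\phi_i\ge\phi_j$ and hence $\phi_i^{-1}\le\phi_j^{-1}$.

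On the intervals where $z_{ij}>0$ we have $\phi_i=\phi_j$. Therefore

$$z_{ij}^*:=(z_{ij}/\phi_i')\circ\phi_i^{-1}=(z_{ij}/\phi_j')\circ\phi_j^{-1},$$

and $z_{ij}^*$ acts only while $i$ and $j$ touch. The velocity of $x_i^*$ at time $\phi_i(t)$ is $x_i'(t)/\phi_i'(t)$. For a piston, the new equation of motion is obtained by dividing the equation in (4.1) by $\phi_i'$. For any other particle we first subtract $b_ix_i'/2$ from both sides, which gives

$$(\mu_i-b_i/2)\,x_i'=b_i\,\phi_i'+(\operatorname{div}z)(i),$$

and then divide by $\phi_i'$.

Speeds, contact forces and piston forces have at most doubled, so (M1), (M3) and (M4) hold. Condition (M2) does not involve the masses. ∎

The point of the lemma is the identity

$$b_i+2\mu_i^*=2\mu_i . \tag{4.2}$$

After a drift with velocity $2$, the forces of $\mathcal T_d$ have bounded denominators. The large denominators now sit in the masses.

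## 5 Lower bounds

We say that the jump across an edge *appears $k$ times* if there are $k$ disjoint bounded open time intervals such that the jump is nonzero on each of them and zero at their endpoints. Each such interval contains a breakpoint, so $M\ge k$. The two theorems below therefore also quantify the nonmonotone behaviour of jump sets found in [8, Prop. 5.4].

### 5.1 Weighted graphs

**Theorem 5.1.** *There is a constant $C$ such that for every $d\ge1$ there is a weighted graph with at most $Cd$ edges, and a datum, for which the jump across one edge appears $2^d$ times. Hence the largest value of $M$ on weighted graphs with at most $n$ vertices is $2^{\Theta(n)}$.*

*Proof.* Take $q=2$. The machine $\mathcal M_d$ has $O(d)$ particles and constraints, and its forces have four jumps in total. All standard machines have the same piston trajectories and forces. By item 2 of Lemma 4.2, the masses of $\mathcal M_d$ therefore have a common denominator $D$ independent of $d$.

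Multiply the masses by $D$, divide the trajectories by $D$ and apply item 2 of Lemma 4.1. The edge between the particles $B^\pm$ of $\mathcal M_0$ has the asserted property. The matching upper bound is Theorem 3.2. ∎

In particular, no argument that is insensitive to the weights can improve $3^m$ to a subexponential bound.

### 5.2 Unweighted graphs

**Theorem 5.2.** *Let $\varepsilon>0$. For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$ there is an unweighted graph with at most $n$ vertices and at most $m$ edges, and a datum, for which the jump across one edge appears at least $n^{1-\varepsilon}m$ times. In particular,*

$$M\ge n^{1-\varepsilon}m .$$

*Proof.* Choose $q$ so large that $500^3\le\theta^{\varepsilon/2}$. All constants below depend only on $q$. Let $1\le e\le d$ be integers.

*Step 1: the machine.* The trajectories and forces of the pistons of $\mathcal T_d$ do not depend on $d$. Hence the disjoint union of $\mathcal T_d$ and the reflection of $\mathcal T_0$ satisfies (M5), with two pairs of pistons, and is a machine. Apply Lemma 4.2 to it $2e$ times. The result is a connected standard machine with $O(d)$ particles and constraints.

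Let it run for $\theta^{d-e}$ consecutive cycles. The particles $B^\pm$ of the innermost machine of $\mathcal T_d$ then separate and meet again

$$k=\theta^{d-e}\,q^{2e}\,q^{d}=\theta^{2d+e}\,500^{-d-2e} \tag{5.1}$$

times. Finally, add a drift with velocity $\gamma=2\theta^{-2e}$.

*Step 2: the denominators.* Lemma 4.2 has only been applied to two sets of piston data, namely the standard one and that of the above union. So the masses and constant forces that particles have when they are created, in $\mathcal M_0$, in the reflection of $\mathcal T_0$ or by Lemma 4.2, form a finite set of rationals independent of $d$ and $e$. Let $D$ be twice a common denominator of this set. We claim that at the end of Step 1

$$\text{all masses lie in }\ \frac{\mathbb Z}{D\theta^{d}}\cap\Big[\frac1D,2\Big],\qquad\text{all forces lie in }\ \frac{\mathbb Z}{D\theta^{2e}}\cap[-3,3]. \tag{5.2}$$

First consider a particle of $\mathcal T_d$ other than a piston. In $\mathcal M_d$ it had a mass $\mu_i\in\frac2D\mathbb Z\cap(0,1]$ and a force $b_i\in\frac{2}{D\theta^d}\mathbb Z$ with $|b_i|\le\mu_i$. Its present mass $\mu_i^*=\mu_i-b_i/2$ is therefore as claimed. By (4.2) its present force is

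$$\theta^{-2e}b_i+\gamma\mu_i^*=2\theta^{-2e}\mu_i,$$

which is also as claimed.

Every other particle has its mass $\mu_i$ in $\frac2D\mathbb Z\cap(0,1]$. Before the drift its force was at most $2$ in modulus and lay in $\frac{2}{D\theta^{2e}}\mathbb Z$, because it had been divided by $\theta$ at most $2e$ times. The drift adds $2\theta^{-2e}\mu_i$. This proves (5.2).

In addition, all speeds are at most $2$ and all contact forces at most $1$. Only the two outermost pistons have nonconstant forces. Their jumps are integers, with moduli adding up to $O(\theta^{d-e})$.

*Step 3: the graph.* Put $r=D\theta^e$. Multiply all forces and contact forces by $2r^2$, the masses by $4D^2\theta^d$, and accordingly the trajectories by $\theta^{2e-d}/2$.

By (5.2) the masses are now integers not smaller than $4D\theta^d\ge r$, and the forces are integers. The jumps of the forces are multiples of $2r^2$. The contact forces are at most $2r^2$ and the speeds at most $\theta^{2e-d}\le r$. Hence item 1 of Lemma 4.1 applies, with

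$$L=O\big(rd+d\theta^d+r\theta^{d-e}\big)=O(d\theta^d).$$

We obtain an unweighted graph with at most $Cd\theta^d$ vertices and $Cd\theta^{d+e}$ edges, where $C\ge1$, on which one jump appears $k$ times.

*Step 4: the parameters.* Let $d$ be the largest integer with $Cd\theta^{d+1}\le n$. Let $e$ be the largest integer in $[1,d]$ with $Cd\theta^{d+e}\le m$. It exists because $m\ge n$. For some $c>0$ we then have

$$\theta^d\ge \frac{c\,n}{\log n},\qquad \theta^{d+e}\ge \frac{c\,m}{\log^2n}.$$

For $e<d$ the second inequality follows from the maximality of $e$. For $e=d$ it follows from the first one and $m\le n^2$, after decreasing $c$. Moreover $500^{d+2e}\le500^{3d}\le\theta^{\varepsilon d/2}\le n^{\varepsilon/2}$. Now (5.1) gives

$$k\ge\frac{c^2\,n^{1-\varepsilon/2}\,m}{\log^3n}\ge n^{1-\varepsilon}m$$

for large $n$. ∎

Taking $m=n$ and $m=n^2$, and recalling Theorem 3.2, we arrive at the following.

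**Corollary 5.3.** *The largest number of breakpoints of the TV flow is $m^{2-o(1)}$ on unweighted graphs with at most $m$ edges, and $n^{3-o(1)}$ on unweighted graphs with at most $n$ vertices.*

## 6 Conclusion

On a path the TV flow has few breakpoints because jumps never return. On a general graph they can return very often, but level sets still cannot. Each upper level set occupies one convex region of the time-level plane, and different level sets differ in cardinality or in perimeter. This limits the number of breakpoints to $2nm$ for unit weights and to $2^{n+1}$ in general. The first bound is attained up to a factor $n^{o(1)}$, the second up to the constant in the exponent.

We have not determined whether the factor $n^{o(1)}$ can be removed. Also, our unweighted examples have vertices of large degree. For a Cartesian grid with $n$ pixels Theorem 3.2 gives $M\le4n^2$, and we do not prove that this order is attained there.

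## Appendix: Construction of the frequency multiplier

Here we prove Lemma 4.2. We construct a motion on $[0,16q]$ and rescale it at the end. Put $h=4q\theta$.

**The old particles.** They run through $q$ consecutive cycles on $[10q,14q]$ and rest at $0$ otherwise, as (M2) permits. For this each old piston needs a force $g$, equal to its original force repeated $q$ times on $[10q,14q]$ and zero elsewhere. We set its own force to zero and supply $g$ through contact with new particles, called *hammers*.

**The new pistons.** The particles $Q^\pm$ have mass $1$ and trajectories $\pm y$, where $y(t)=h\,\zeta(t/(4q))$. Their speed is $\theta$. They carry the hammers to the heights $\pm h$ and release them at time $4q$. The hammers then fly back at different speeds and land on the old pistons one after another.

**Masses and forces of the hammers.** Fix an old piston $P$ with trajectory $x$ and required force $g$. Let $s_1<\dots<s_K$ be the endpoints of the $3q$ intervals in $[10q,14q]$ given by (M4), so that $K=3q+1\le4q$. Let $a_j$ and $g_j$ be the values of $x'$ and $g$ just after $s_j$, and put $a_0=g_0=0$. Define recursively

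$$\delta_j=g_j-g_{j-1}+(a_j-a_{j-1})\sum_{i<j}\nu_i,\qquad c_j=\frac{x(s_j)+h\operatorname{sgn}\delta_j}{s_j-4q},\qquad \nu_j=\frac{\delta_j}{c_j-a_j}.$$

If $\delta_j=0$, we put $\nu_j=0$ and add no hammer. Otherwise hammer $j$ has mass $\nu_j$ and constant force $\nu_jc_j$. These numbers are rational. Since $\delta_1=g_1\ne0$, there is at least one hammer.

Let $\delta_j\neq0$. Because $|x|\le1$ and $6q\le s_j-4q\le10q$, the number $c_j$ has the sign of $\delta_j$ and

$$\theta/3+2\le|c_j|\le\theta. \tag{A.1}$$

As $|a_j|\le2$, it follows that $0<\nu_j\le3|\delta_j|/\theta$. By induction,

$$\nu_j\le\frac{27}{\theta},\qquad\sum_{i\le j}\nu_i\le\frac{108\,q}{\theta}<\frac14. \tag{A.2}$$

Indeed, these bounds for the indices below $j$ give $|\delta_j|\le8+4\cdot\frac14=9$. A second induction, using only the definitions of $\delta_j$ and $\nu_j$, gives

$$\sum_{i\le j}\nu_i(c_i-a_j)=g_j. \tag{A.3}$$

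**Motion of the hammers.** Suppose that $c_j<0$. The case $c_j>0$ is the reflected one, with $Q^-$ in place of $Q^+$. Add the constraints $(Q^+,j)$ and $(P,j)$. The trajectory $\xi$ of the hammer has three phases.

- On $[0,4q]$ we have $\xi=y$, and the contact force with $Q^+$ is $\nu_j(\theta+|c_j|)$.
- On $[4q,s_j]$ the hammer moves freely with velocity $c_j$. By the definition of $c_j$ it arrives at $x(s_j)$.
- On $[s_j,16q]$ we have $\xi=x$, and the contact force with $P$ is $\nu_j(x'-c_j)$. This is positive by (A.1).

All other contact forces of the hammer vanish, and its equation of motion holds in each phase. After landing, it exerts the force $\nu_j(c_j-x')$ on $P$. The same formula holds for $c_j>0$. By (A.3) the hammers together supply exactly the force $g$.

We check the two constraints. On $[0,4q]$ we have $\xi\ge0=x$. On $[4q,s_j]$ the difference $\xi-x$ decreases to zero, by (A.1). Hence $\xi\ge x$ throughout.

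Next, $\xi\ge y$ on $[0,8q]$, because on $[4q,8q]$ we have $\xi'=c_j\ge-\theta=y'$. On $[8q,16q]$ we have $y\le-|x|\le\xi$. Indeed, $y\le-h/2\le-1$ on $[10q,14q]$, while $y\le0=x$ on the remaining part.

**The load on the new pistons.** The two members of a pair of old pistons receive reflected sets of hammers. So on $[0,4q]$ the hammers put the same total contact force $\ell$ on $Q^+$ and on $Q^-$. Each pair contributes $\sum_j\nu_j(\theta+|c_j|)$, which is less than $\theta/2$ by (A.1) and (A.2). Thus $\ell<\theta$.

To make up the difference, add two particles $R^\pm$ with mass $\nu=(\theta-\ell)/(2\theta)$, forces $\mp\nu\theta$ and trajectories $\pm y_+$. The constraints $(Q^+,R^+)$ and $(R^-,Q^-)$ carry the contact force $2\nu\theta\,\mathbf 1_{[0,4q]}$. The constraint $(R^-,R^+)$ carries $\nu\theta\,\mathbf 1_{[8q,16q]}$. As for $\mathcal M_0$, the conditions (4.1) hold for $R^\pm$. They hold for $Q^\pm$ as well if these are given the forces $\pm(y'+\theta\mathbf 1_{[0,4q]})$.

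**Rescaling.** All particles are at $0$ at times $0$ and $16q$, and all speeds and contact forces are at most $\theta$. On $(14q,16q)$ every particle other than $Q^\pm$ rests at $0$, and no contact force acts on $Q^\pm$. The contact forces on this interval therefore verify (M2).

Finally, replace every trajectory $x(t)$ by $x(4qt)/h$, and every force or contact force $b(t)$ by $b(4qt)/\theta$. The result is a standard machine. We have added at most $16q$ hammers with two constraints each, together with the particles $Q^\pm,R^\pm$ and their three constraints. Every old piston is linked by a hammer to a new one, and the new pistons are linked through $R^\pm$. The bound $|b_i|\le\mu_i$ follows from (A.1). Hence items 1–4 of Lemma 4.2 hold. ∎
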